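# A Hessian bound makes trained quantum neural networks Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Girardi and De Palma that wide quantum neural networks converge to Gaussian processes when trained by gradient flow or by noisy gradient descent. The proof rests on one estimate: small light cones force the Hessian of the model function to have small operator norm everywhere. First, we deduce from this estimate that the untrained network is asymptotically Gaussian and that its tangent kernel concentrates. Then, we deduce from the same estimate that training acts on the initial function as a deterministic affine map, up to an error that vanishes uniformly in time. Finally, we discuss infinite input spaces. Our hypotheses on the light cones and on the noise are weaker than the original ones.

## 1 Introduction

A wide classical neural network has a simple description. It generates a Gaussian process at initialization [6], and its training is governed by a deterministic kernel, the neural tangent kernel (NTK) [7]. With the square loss the evolution is then affine, so the trained network is again Gaussian [8].

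In a quantum neural network, the generated function is an expectation value in the output state of a parametric circuit. Ref. [4] established lazy training for local circuits of constant depth, and Ref. [5] found Gaussian behaviour in untrained Haar-random circuits. Girardi and De Palma [1] obtained the quantum analogue of the whole classical picture, allowing for growing depth and for measurement noise.

Their proof uses a different tool for each step:

- cumulant bounds on a dependency graph for the initial law;
- McDiarmid's inequality for the NTK;
- a comparison between the parameter trajectories of the network and of its linearization, carried out in the $\ell^\infty$ norm, once in continuous time and once in discrete time.

The closest later work is Ref. [2], which treats gradient flow on a finite input space. It replaces the cumulants with the multivariate Stein method, makes the comparison with the linearized model quantitative, and obtains Wasserstein bounds that are uniform in time. Ref. [3] extends the lazy-training analysis to physics-informed networks.

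### 1.1 Our results

Let $m$ be the number of qubits, $L$ the depth and $N$ the normalization of the model. Let $|\mathcal M|$ and $|\mathcal N|$ be the largest sizes of a future and of a past light cone. We prove convergence to a Gaussian process (Theorem 4.2) and exponentially fast training (Theorem 4.3) under the growth condition
$$\frac{|\mathcal M||\mathcal N|}{N}\longrightarrow0 .$$
These results contain the main theorems of [1], namely Theorems 4.15, 5.4 and 5.9 there. For comparison, the last of these requires $L^2m^2|\mathcal M|^6|\mathcal N|^4N^{-5}\log N\to0$. We do not recover the Wasserstein rates of [2].

The simplification comes from using the Euclidean norm on the parameters. In this norm the Hessian of the model is at most $4|\mathcal M||\mathcal N|/N$ (Lemma 2.3), and this bound replaces all three tools above.

- Together with the Poincaré inequality, it shows in one line that the squared gradient has small variance. This is the concentration of the NTK.
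- The same variance bound, applied along the heat flow, gives the central limit theorem.
- The gradient is nearly constant on a large ball, so the function itself obeys a linear equation with a summable error. One argument covers continuous time, discrete time and noise, and no linearized network has to be trained.

Beyond elementary analysis and probability, the proof uses only Lévy's continuity theorem and Slutsky's theorem.

Several of the ideas are borrowed. Liu, Zhu and Belkin [9] explained the constancy of the classical NTK by the small operator norm of the Hessian. That a small Hessian implies Gaussian fluctuations is the principle of Chatterjee's second-order Poincaré inequalities [10, 11], which were applied to untrained classical networks in [12]. We prove the variant we need by semigroup interpolation, a standard method [13] whose probabilistic counterpart is martingale embedding [14]. The first-exit argument in Section 4 is the usual one in lazy training [8, 15, 16]. The model, the light cones and the bounds on individual derivatives come from [1, 4].

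Section 2 introduces the model and bounds its Hessian. Sections 3 and 4 treat the initialization and the training, each with the statements first and the proofs afterwards. Section 5 discusses the supremum norm on an infinite input space, and Section 6 concludes. Appendix A shows that convergence in that norm needs an additional hypothesis.

## 2 Quantum neural networks and their Hessian

We write $\|\cdot\|$ for the Euclidean norm and for the associated operator norm. Gradients and Hessians are taken with respect to the parameters. There is one network for each $m$, and we usually omit the dependence on $m$.

### 2.1 The model function

The input space $\mathcal X$ is an arbitrary set. For $\Theta\in\mathbb R^{Lm}$ and $x\in\mathcal X$, consider the circuit on $m$ qubits
$$U(\Theta,x)=V_L(x)W_L(\Theta)\cdots V_1(x)W_1(\Theta).$$
Each $W_\ell$ applies to every qubit a gate $e^{-i\theta_j\mathcal G_j}$, where $\mathcal G_j$ is Hermitian with spectrum $\{-1,1\}$. Each parameter occurs in exactly one gate. Each $V_\ell(x)$ consists of one- and two-qubit gates on disjoint qubits. Their positions are fixed, and their dependence on $x$ is arbitrary.

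Let $\mathcal O_k$ be an observable of qubit $k$ with $\|\mathcal O_k\|\le1$, and let $N=N(m)>0$. The model function is
$$f(\Theta,x)=\frac1N\sum_{k=1}^mf_k(\Theta,x),\qquad f_k(\Theta,x)=\langle0^m|U^\dagger(\Theta,x)\,\mathcal O_k\,U(\Theta,x)|0^m\rangle .$$
Since $e^{-i\theta\mathcal G_j}=\cos\theta-i\mathcal G_j\sin\theta$, the function $f(\cdot,x)$ is a real trigonometric polynomial with period $\pi$ in each parameter. Given a second normalization $N_K=N_K(m)>0$, the empirical NTK is
$$\hat K_\Theta(x,x')=\frac1{N_K}\nabla f(\Theta,x)\cdot\nabla f(\Theta,x').$$

### 2.2 The examples and the random initialization

Fix examples $(x^{(a)},y^{(a)})\in\mathcal X\times\mathbb R$, $a=1,\dots,n$, independent of $m$. Let $X$ and $Y$ be the columns of the inputs and of the labels. Functions act on $X$ entrywise. Thus, for a kernel $K$, $K(x,X^T)$ is a row and $K(X,X^T)$ is an $n\times n$ matrix. The loss is
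$$\mathcal L(\Theta)=\frac1{2n}\|f(\Theta,X)-Y\|^2 .$$

We keep the standing assumptions of the training theorems of [1] (Assumptions 3.6, 4.3 and 4.4 there), except that pointwise limits suffice.

**Assumption 2.1.** The initial vector $\Theta_0$ is uniform on $[0,\pi]^{Lm}$. For all $x,x'\in\mathcal X$ we have $\mathbb Ef(\Theta_0,x)=0$ and, as $m\to\infty$,
$$\mathbb E[f(\Theta_0,x)f(\Theta_0,x')]\to\mathcal K_0(x,x'),\qquad \mathbb E\hat K_{\Theta_0}(x,x')\to\bar K(x,x').$$
Moreover, $\mathcal K_0(x,x)>0$ and the matrix $\bar K:=\bar K(X,X^T)$ is positive definite. We call its smallest eigenvalue $\lambda$ and its largest eigenvalue $\Lambda$.

### 2.3 Light cones bound the Hessian

Set $\mathcal J_k^{L+1}=\{k\}$. Going backwards, let $\mathcal J_k^\ell$ consist of the qubits of $\mathcal J_k^{\ell+1}$ and of those paired with them in $V_\ell$. The *past light cone* $\mathcal N_k$ collects, over all $\ell\le L$, the indices of the parameters of $W_\ell$ that act on $\mathcal J_k^\ell$. The other parametric gates cancel against their adjoints in $U^\dagger\mathcal O_kU$, so $f_k$ depends only on the parameters in $\mathcal N_k$.

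The *future light cone* of $\theta_j$ is $\mathcal M_j=\{k:j\in\mathcal N_k\}$. We put $|\mathcal N|=\max_k|\mathcal N_k|$ and $|\mathcal M|=\max_j|\mathcal M_j|$.

**Assumption 2.2.** As $m\to\infty$,
$$h:=\frac{4|\mathcal M||\mathcal N|}{N}\longrightarrow0 .$$

**Lemma 2.3 (Hessian bound).** *For all $\Theta$, $x$ and $j$,*
$$|\partial_jf(\Theta,x)|\le\frac{2|\mathcal M|}N,\qquad\|\nabla^2f(\Theta,x)\|\le h .$$

*Proof.* Differentiating $U$ with respect to $\theta_j$ inserts the unitary $-i\mathcal G_j$ into the circuit, so every partial derivative of $U$ is unitary. The Leibniz rule gives $|\partial_jf_k|\le2$ and $|\partial_j\partial_lf_k|\le4$. At most $|\mathcal M|$ of the $f_k$ depend on $\theta_j$, which proves the first bound. For $v\in\mathbb R^{Lm}$, the Cauchy–Schwarz inequality gives
$$|v^T\nabla^2f\,v|\le\frac4N\sum_k\Big(\sum_{j\in\mathcal N_k}|v_j|\Big)^2\le\frac{4|\mathcal N|}N\sum_k\sum_{j\in\mathcal N_k}v_j^2\le h\|v\|^2 .$$
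The Hessian is symmetric, so the second bound follows. ∎

## 3 Untrained networks are Gaussian processes

### 3.1 Convergence at initialization

Until Section 5, convergence in distribution of a process means convergence of its restriction to every finite subset of $\mathcal X$.

**Theorem 3.1 (Initialization).** *Under Assumptions 2.1 and 2.2:*

1. *$h/N_K\to0$, and $\hat K_{\Theta_0}(x,x')\to\bar K(x,x')$ in probability for all $x,x'$;*
2. *$f(\Theta_0,\cdot)$ converges in distribution to the centered Gaussian process with covariance $\mathcal K_0$.*

*Remark.* Ref. [1] also has a statement about untrained networks with non-uniform parameters (Theorem 3.7 there). Its training theorems assume uniform parameters, and we consider only that case.

### 3.2 Two lemmas on the torus

In this subsection $g(\Theta)=\sum_{v\in\mathbb Z^{Lm}}c_ve^{2iv\cdot\Theta}$ is a real trigonometric polynomial, and $\mathbb E$ is the uniform average over $[0,\pi]^{Lm}$. Parseval's identity gives the Poincaré inequality
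$$\operatorname{Var}g=\sum_{v\ne0}|c_v|^2\le\sum_v\|v\|^2|c_v|^2=\tfrac14\,\mathbb E\|\nabla g\|^2 .\tag{1}$$

**Lemma 3.2 (The squared gradient concentrates).** *If $\|\nabla^2g\|\le H$ everywhere, then*
$$\operatorname{Var}\big(\|\nabla g\|^2\big)\le H^2\,\mathbb E\|\nabla g\|^2 .$$

*Proof.* Apply (1) to $\|\nabla g\|^2$, whose gradient is $2(\nabla^2g)\nabla g$. ∎

The usual second-order Poincaré inequality involves the size of the gradient as well as that of the Hessian. Our gradients are of order $\sqrt{N_K}$, which may diverge, so we use a version without that factor.

**Lemma 3.3 (A small Hessian implies Gaussianity).** *If $\mathbb Eg=0$ and $\|\nabla^2g\|\le H$ everywhere, then*
$$\Big|\mathbb Ee^{ig}-e^{-\frac12\mathbb Eg^2}\Big|\le\frac H2\sqrt{\mathbb Eg^2}.$$

*Proof.* We may assume $g\ne0$. For $s\ge0$ let
$$g_s(\Theta)=\sum_vc_ve^{-4\|v\|^2s}e^{2iv\cdot\Theta}.$$
Then $\partial_sg_s=\Delta g_s$, and $g_s\to0$ uniformly as $s\to\infty$ because $c_0=0$. Also, $g_s(\Theta)$ is the average of $g(\Theta+\sqrt{2s}\,Z)$ over a standard Gaussian vector $Z$. Hence $\|\nabla^2g_s\|\le H$.

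Put $a(s)=\mathbb Eg_s^2>0$ and $b(s)=\mathbb E\|\nabla g_s\|^2$. Integration by parts gives
$$a'=-2b,\qquad\frac d{ds}\mathbb Ee^{ig_s}=\mathbb E\big[i(\Delta g_s)e^{ig_s}\big]=\mathbb E\big[\|\nabla g_s\|^2e^{ig_s}\big].$$
The function $\psi(s)=e^{(a(s)-a(0))/2}\,\mathbb Ee^{ig_s}$ goes from $\psi(0)=\mathbb Ee^{ig}$ to $\psi(\infty)=e^{-a(0)/2}$. Its derivative is
$$\psi'(s)=e^{(a(s)-a(0))/2}\;\mathbb E\Big[\big(\|\nabla g_s\|^2-b(s)\big)e^{ig_s}\Big].$$
The prefactor is at most $1$, since $a$ decreases. By Lemma 3.2, and then by the bound $b\ge4a$ from (1),
$$|\psi'|\le H\sqrt b\le\frac{Hb}{2\sqrt a}=-\frac H2\,(\sqrt a)' .$$
Integrating over $s\in[0,\infty)$ proves the claim. ∎

### 3.3 Proof of Theorem 3.1

By (1),
$$N_K\,\mathbb E\hat K_{\Theta_0}(x,x)\ge4\,\mathbb Ef(\Theta_0,x)^2\to4\mathcal K_0(x,x)>0 .$$
Since $\mathbb E\hat K_{\Theta_0}(x,x)$ is bounded, $\liminf N_K>0$, as also observed in [1]. Hence $h/N_K\to0$.

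Let $g_\pm=f(\cdot,x)\pm f(\cdot,x')$. Then $\|\nabla^2g_\pm\|\le2h$ and $\mathbb E\|\nabla g_\pm\|^2=O(N_K)$. By Lemma 3.2, the variance of
$$\hat K_{\Theta_0}(x,x')=\frac{\|\nabla g_+(\Theta_0)\|^2-\|\nabla g_-(\Theta_0)\|^2}{4N_K}$$
is $O(h^2/N_K)$, which tends to zero. Its mean tends to $\bar K(x,x')$, so part 1 follows.

For part 2, fix a finite linear combination $g=\sum_xu_xf(\cdot,x)$ with real coefficients. Its Hessian has norm at most $h\sum_x|u_x|\to0$, and
$$\mathbb Eg^2\to Q(u):=\sum_{x,x'}u_xu_{x'}\mathcal K_0(x,x').$$
Lemma 3.3 gives $\mathbb Ee^{ig}\to e^{-Q(u)/2}$. The joint characteristic functions therefore converge to the Gaussian ones, and Lévy's continuity theorem applies. ∎

## 4 Training preserves Gaussianity, with or without noise

### 4.1 Gradient flow and noisy gradient descent

Fix $\eta_0>0$ and take the learning rate $\eta=n\eta_0/N_K$. We treat continuous time $t\in[0,\infty)$ and discrete time $t\in\{0,1,\dots\}$ together, with the following notation.

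| Symbol | Continuous time | Discrete time |
|---|---|---|
| $\dot u_t$ | $du_t/dt$ | $u_{t+1}-u_t$ |
| $\int_0^tu_s\,ds$ | the integral | $\sum_{s=0}^{t-1}u_s$ |
| $S_t$ | $e^{-\eta_0\bar Kt}$ | $(I-\eta_0\bar K)^t$ |
| $q_t$ | $e^{-\eta_0\lambda t/3}$ | $(1-\eta_0\lambda/3)^t$ |

The parameters evolve according to
$$\dot\Theta_t=-\eta\nabla\mathcal L(\Theta_t)+\xi_t .\tag{2}$$
For gradient flow $\xi_t=0$, and the solution exists for all times because $\mathcal L$ is smooth and periodic. For gradient descent with a gradient estimator $g^{(t)}$, the noise is $\xi_t=\eta(\nabla\mathcal L(\Theta_t)-g^{(t)})$.

**Assumption 4.1.** In discrete time, $\eta_0<2/(\lambda+\Lambda)$ and
$$\mathbb E\big[\|\xi_t\|^2\,\big|\,\Theta_0,\dots,\Theta_t\big]\le\frac{\sigma^2}{(t+1)^2}\,\mathcal L(\Theta_t)$$
for all $t$, where $\sigma=\sigma(m)\ge0$ satisfies $N_K\sigma^2\to0$. In continuous time we set $\sigma=0$.

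A descent with a finite horizon is covered by continuing it with exact gradients. In discrete time, the condition on $\eta_0$ gives $\|I-\eta_0\bar K\|=1-\eta_0\lambda$. In both cases, therefore,
$$\|S_t\|\le1,\qquad\int_0^\infty q_t\,dt=\frac3{\eta_0\lambda}.\tag{3}$$

### 4.2 Convergence and trainability

Define the row vector
$$A_t(x)=\bar K(x,X^T)\bar K^{-1}(I-S_t).$$

**Theorem 4.2 (Trained networks are Gaussian processes).** *Under Assumptions 2.1, 2.2 and 4.1, for every $x\in\mathcal X$,*
$$\sup_t\Big|f(\Theta_t,x)-f(\Theta_0,x)+A_t(x)\big(f(\Theta_0,X)-Y\big)\Big|\longrightarrow0\quad\text{in probability.}\tag{4}$$
*For every $t$, the process $f(\Theta_t,\cdot)$ converges in distribution to the Gaussian process with mean and covariance*
$$\begin{aligned}\mu_t(x)&=A_t(x)Y,\\ \mathcal K_t(x,x')&=\mathcal K_0(x,x')-A_t(x)\mathcal K_0(X,x')-A_t(x')\mathcal K_0(X,x)+A_t(x)\mathcal K_0(X,X^T)A_t(x')^T .\end{aligned}$$

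The same proof gives the rate of training and the lazy behaviour of the parameters. Write $f^{\rm lin}(\Theta,x)=f(\Theta_0,x)+\nabla f(\Theta_0,x)\cdot(\Theta-\Theta_0)$.

**Theorem 4.3 (Trainability).** *Under the same assumptions, let $\delta\in(0,1)$ and define $R_0>0$ by*
$$R_0^2=\frac4\delta\max_a\Big(\mathcal K_0(x^{(a)},x^{(a)})+(y^{(a)})^2\Big).$$
*There is a constant $C$ such that, for all large $m$, with probability at least $1-\delta$ the following bounds hold for all $t$:*
$$\mathcal L(\Theta_t)\le\tfrac12R_0^2\,q_t^2,\tag{5}$$
$$\|\Theta_t-\Theta_0\|_\infty\le\rho:=\frac{6nR_0}\lambda\,\frac{|\mathcal M|}{N_KN}+\frac{6R_0\sigma}{\eta_0\lambda\sqrt\delta},\tag{6}$$
$$\sup_{x\in\mathcal X}|f(\Theta_t,x)-f^{\rm lin}(\Theta_t,x)|\le\frac h2\min\Big\{Lm\rho^2,\ \frac{C^2}{N_K}\Big\}.\tag{7}$$

### 4.3 Recovering the original statements

**The light cones.** Theorems 4.15, 5.9 and 5.4 of [1] assume, respectively, that
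$$\frac{L^2m^2|\mathcal M|^6|\mathcal N|^3}{N^5}\log N,\qquad\frac{L^2m^2|\mathcal M|^6|\mathcal N|^4}{N^5}\log N,\qquad\frac{Lm|\mathcal M|^4|\mathcal N|^2}{N^3}$$
tend to zero. As in [1], the first two conditions are understood with $N\to\infty$, so they do not hold merely because the logarithm vanishes. Since $|\mathcal N|\le Lm$,
$$\Big(\frac h4\Big)^5\le\frac{L^2m^2|\mathcal M|^5|\mathcal N|^3}{N^5},\qquad\Big(\frac h4\Big)^3\le\frac{Lm|\mathcal M|^3|\mathcal N|^2}{N^3}.$$
Each of the three conditions therefore implies Assumption 2.2.

**The noise.** Theorem 5.4 of [1] assumes that, given the past, $g^{(t)}$ is unbiased and each of its components has variance at most
$$c_0\,\frac{\eta_0^2\lambda^4}{n^2}\,\frac{N_K^2N^2}{|\mathcal M|^2(Lm)^3}\,\frac{\delta}{(t+1)^2}\,\mathcal L(\Theta_t),\qquad c_0=\frac1{864\pi^2}.$$
Theorem 5.9 requires this bound divided by $4N^2$, which is stronger. Summing over the $Lm$ components and multiplying by $\eta^2$ gives the inequality of Assumption 4.1 with
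$$\sigma=\sqrt{c_0\delta}\,(\eta_0\lambda)^2\frac N{|\mathcal M|Lm}.\tag{8}$$
By Lemma 2.3,
$$N_K\,\mathbb E\hat K_{\Theta_0}(x^{(1)},x^{(1)})\le\frac{4Lm|\mathcal M|^2}{N^2},$$
and the expectation has a positive limit. Hence $N_K\sigma^2=O(1/(Lm))$, and Assumption 4.1 holds.

**The conclusions.** The mean and covariance in Theorem 4.2 are those of [1, Theorems 4.15 and 5.9]. With the value (8), the second term of (6) is $6\sqrt{c_0}R_0\eta_0\lambda N/(|\mathcal M|Lm)$, and the right side of (7) is at most
$$144R_0^2\left(\frac{n^2}{\lambda^2}\,\frac{Lm|\mathcal M|^3|\mathcal N|}{N_K^2N^3}+c_0\eta_0^2\lambda^2\,\frac{|\mathcal N|N}{|\mathcal M|Lm}\right).$$
Thus (5)–(7) imply the three bounds of [1, Theorem 5.4].

### 4.4 A deterministic lemma

Write $f_t=f(\Theta_t,\cdot)$, and let $r_t=f_t(X)-Y$ be the residual.

**Lemma 4.4.** *Fix $R>0$ and a finite set $\mathcal F\subseteq\mathcal X$ containing the training inputs. There are $C,\varepsilon_0>0$, depending only on $R$, $n$, $\eta_0$ and the limit NTK on $\mathcal F\times\mathcal F$, with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$ and that a solution of (2), with $\eta_0<2/(\lambda+\Lambda)$ in discrete time, satisfies*

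- *(a) $h/N_K\le\varepsilon^2$;*
- *(b) $|\hat K_{\Theta_0}(x,x')-\bar K(x,x')|\le\varepsilon$ for $x,x'\in\mathcal F$;*
- *(c) $\|r_0\|\le R$;*
- *(d) $\sqrt{N_K}\,\|\xi_t\|\le\varepsilon\|r_t\|$ for all $t$.*

*Then, for all $t$ and all $x\in\mathcal F$,*
$$\|r_t\|\le Rq_t,\qquad\sqrt{N_K}\,\|\Theta_t-\Theta_0\|\le C,\qquad|f_t(x)-f_0(x)+A_t(x)r_0|\le C\varepsilon .\tag{9}$$

*Proof.* We take $\varepsilon_0\le1$. All constants below depend only on the quantities listed in the statement, and all inputs lie in $\mathcal F$.

Use the coordinates $w=\sqrt{N_K}\,\Theta$. In these coordinates the gradient of $f$ at time $t$ is $G_t(x)=N_K^{-1/2}\nabla f(\Theta_t,x)$, and by (a) the Hessian has norm at most $\varepsilon^2$. Moreover,
$$\hat K_{\Theta_t}(x,x')=G_t(x)\cdot G_t(x'),\qquad\dot w_t=-\eta_0\sum_{a=1}^n(r_t)_a\,G_t(x^{(a)})+\sqrt{N_K}\,\xi_t .\tag{10}$$

*Step 1: a linear equation with a small error.* Call a time $t$ *good* if $\|w_t-w_0\|<1/\varepsilon$ and $\|r_t\|<2R$. At a good time, the Hessian bound gives $\|G_t(x)-G_0(x)\|\le\varepsilon$. By (b), $\|G_0(x)\|=O(1)$. Consequently
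$$\|G_t(x)\|=O(1),\qquad\hat K_{\Theta_t}(x,x')=\bar K(x,x')+O(\varepsilon),$$
and (10) and (d) give $\|\dot w_t\|=O(\|r_t\|)$.

In continuous time, $\dot f_t(x)=G_t(x)\cdot\dot w_t$. In discrete time, the same identity holds up to a Taylor remainder of size at most $\frac12\varepsilon^2\|\dot w_t\|^2$. This is $O(\varepsilon\|r_t\|)$ because $\|r_t\|<2R$. Substituting (10), we find a constant $C_1>0$ such that, at every good time,
$$\dot f_t(x)=-\eta_0\bar K(x,X^T)r_t+e_t(x),\qquad|e_t(x)|\le C_1\varepsilon\|r_t\|,\qquad\|\dot w_t\|\le C_1\|r_t\|.\tag{11}$$
On the training inputs this reads
$$\dot r_t=-\eta_0\bar Kr_t+e_t(X).\tag{12}$$

*Step 2: every time is good.* Put $C_2=3C_1R/(\eta_0\lambda)$. Choose $\varepsilon_0$ so that $\sqrt n\,C_1\varepsilon_0\le\frac23\eta_0\lambda$ and $\varepsilon_0<1/C_2$. At a good time, (12) gives
$$\frac d{dt}\|r_t\|^2\le-\tfrac23\eta_0\lambda\|r_t\|^2\qquad\text{or}\qquad\|r_{t+1}\|\le\big(1-\tfrac13\eta_0\lambda\big)\|r_t\|,$$
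in continuous and discrete time respectively. If all times before $t$ are good, it follows from (c), (11) and (3) that
$$\|r_t\|\le Rq_t,\qquad\|w_t-w_0\|\le C_1R\int_0^tq_s\,ds\le C_2<1/\varepsilon .$$
So $t$ is good as well. The times that are not good form a closed set, and we have shown that this set has no first element. It is therefore empty, and the first two bounds in (9) hold for all $t$.

*Step 3: solving the equation.* We now have $|e_t(x)|\le C_1R\,\varepsilon q_t$ for all $t$, so $\int_0^\infty|e_t(x)|\,dt=O(\varepsilon)$. Variation of constants in (12), with $\|S_t\|\le1$, gives
$$\|r_t-S_tr_0\|\le\int_0^t\|e_s(X)\|\,ds=O(\varepsilon).$$
Eliminating $r_t$ between (11) and (12) gives
$$\dot f_t(x)-\bar K(x,X^T)\bar K^{-1}\dot r_t=e_t(x)-\bar K(x,X^T)\bar K^{-1}e_t(X).$$
Integrating this identity, we obtain, uniformly in $t$,
$$f_t(x)-f_0(x)=\bar K(x,X^T)\bar K^{-1}(r_t-r_0)+O(\varepsilon)=-A_t(x)r_0+O(\varepsilon).$$
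This is the third bound in (9). ∎

### 4.5 Proof of Theorems 4.2 and 4.3

Fix $\delta\in(0,1)$ and a finite set $\mathcal F$ containing the training inputs. Take $R=R_0\sqrt n$ in Lemma 4.4, and fix $\varepsilon\in(0,\varepsilon_0]$. We check the four hypotheses.

By Theorem 3.1, (a) holds for large $m$, and (b) holds with probability tending to one. Since $\lim_m\mathbb E\|r_0\|^2\le\delta R^2/4$, Markov's inequality shows that (c) fails with probability at most $\delta/4+o(1)$.

Hypothesis (d) is trivial in continuous time. In discrete time, the conditional Markov inequality gives
$$\mathbb P\Big(\|\xi_t\|^2>\frac{8\sigma^2}\delta\mathcal L(\Theta_t)\Big)\le\frac\delta{8(t+1)^2},$$
where we use that $\xi_t=0$ almost surely on the event $\sigma^2\mathcal L(\Theta_t)=0$. Summing over $t$, we find that with probability at least $1-\delta/4$,
$$\|\xi_t\|\le\frac{2\sigma}{\sqrt{n\delta}}\|r_t\|\qquad\text{for all }t.\tag{13}$$
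Since $N_K\sigma^2\to0$, this implies (d) for large $m$. Hence, for large $m$, (9) and (13) hold together with probability at least $1-\delta$.

*Theorem 4.2.* The constant $C$ does not depend on $\varepsilon$. Since $\varepsilon$, $\delta$ and $\mathcal F$ are arbitrary, the third bound in (9) proves (4).

For fixed $t$, the vector $f_t|_{\mathcal F}$ is thus a fixed affine function of $f_0|_{\mathcal F}$, plus an error that vanishes in probability. Let $\phi$ be the centered Gaussian process with covariance $\mathcal K_0$. By Theorem 3.1 and Slutsky's theorem, $f_t$ converges in distribution to
$$x\mapsto\phi(x)-A_t(x)\big(\phi(X)-Y\big).$$
This process is Gaussian, with mean $\mu_t$ and covariance $\mathcal K_t$. ∎

*Theorem 4.3.* The first bound in (9) is (5). By (2), Lemma 2.3 and (13),
$$\|\dot\Theta_t\|_\infty\le\left(\frac{\eta_0}{N_K}\,\frac{2\sqrt n\,|\mathcal M|}N+\frac{2\sigma}{\sqrt{n\delta}}\right)\|r_t\|.$$
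Since $\int_0^\infty\|r_t\|\,dt\le3R_0\sqrt n/(\eta_0\lambda)$, this gives (6). Finally, Taylor's theorem bounds the left side of (7) by $\frac h2\|\Theta_t-\Theta_0\|^2$. We estimate this quantity either by (6) or by the second bound in (9). ∎

## 5 The supremum norm on an infinite input space

Theorem 4.2 places no restriction on $\mathcal X$. It therefore contains the theorem of [1] on infinite input spaces (Theorem 6.4 there), read as convergence of the finite-dimensional distributions.

The proof in [1] aims at the stronger convergence in the space of continuous functions. There $\mathcal X\subseteq[0,\pi]^d$, and the coordinates of $x$ enter through one-qubit rotations. If each coordinate is encoded at most $N_{\max}$ times in any past light cone, then $f(\Theta,\cdot)$ is a linear combination of the functions $e^{2iv\cdot x}$ with $v\in\mathbb Z^d$ and $\|v\|_\infty\le N_{\max}$.

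The equicontinuity argument of [1, Lemma 6.2] treats a constant depending on $N_{\max}$ as independent of $m$. When $N_{\max}$ is bounded, the stronger convergence follows from linear algebra. When it is not, the stronger convergence can fail, as Appendix A shows.

**Corollary 5.1.** *In the setting just described, suppose that the hypotheses of Theorem 4.2 hold and that $N_{\max}$ is bounded in $m$. Then, for every $t$, the convergence in distribution of $f(\Theta_t,\cdot)$ holds in the supremum norm on $\mathcal X$.*

*Proof.* All the functions $f(\Theta,\cdot)$ lie in one finite-dimensional space $E$ of bounded continuous functions on $\mathcal X$. Point evaluations span the dual of $E$. Hence there are points $x_1,\dots,x_D$ and functions $u_1,\dots,u_D\in E$ such that
$$u=\sum_{l=1}^Du(x_l)\,u_l\qquad\text{for all }u\in E.$$
Thus $f(\Theta_t,\cdot)$ is the image of the vector $(f(\Theta_t,x_l))_{l\le D}$ under a fixed continuous linear map. This vector converges in distribution by Theorem 4.2. ∎

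## 6 Conclusions

We have derived the Gaussian law at initialization, the concentration of the NTK and the affine evolution during training from a single bound on the Hessian.

The weaker growth condition also enlarges the class of admissible circuits, as asked at the end of [1]. Suppose that the light cones grow polynomially in $L$ and that $N\ge\sqrt m\,2^{-cL}$, which is the scaling that [1] adopts from [17]. For $L\sim\alpha\log_2m$, these bounds guarantee Assumption 2.2 when $\alpha<1/(2c)$. They guarantee the condition of [1, Theorem 5.9] only when $\alpha<1/(10c)$.

The condition $h\to0$ cannot be replaced by $h=O(1)$. Take one layer without two-qubit gates, $N=1$, and a single nonzero observable, so that $f=\cos2\theta_1$. Then $h=4$, and Assumption 2.1 holds with one example, but $f$ is not Gaussian.

Two questions remain:

- Can the Wasserstein bounds of [2] be expressed in terms of $h$, with no further dependence on $m$ and $L$?
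- Which conditions on the encoding give convergence in the supremum norm when $N_{\max}$ diverges?

## Appendix A. A counterexample for unbounded encodings

We construct networks that satisfy all the hypotheses of [1, Theorem 6.4], including the uniform convergence of both kernels, but do not converge in the supremum norm at $t=0$.

Let $\mathcal X=[0,\pi]$, $n=1$, $L\ge3$ and $\beta=(\log L)^{-1/4}$. For odd $k$, put $\beta_k=1$ and $\nu_k=0$. For even $k$, put $\beta_k=\beta$, and let $\nu_k$ run cyclically through $1,\dots,L$.

The circuit has no two-qubit gates, and every generator $\mathcal G_j$ is the Pauli matrix $\sigma_X$. Qubit $k$ receives the gate $e^{-ix\sigma_X}$ in $\nu_k$ of the layers, and its observable is $\beta_k\sigma_Z$. If $\varphi_k$ is the sum of the $L$ parameters of qubit $k$, then
$$f_k(\Theta,x)=\beta_k\cos(2\varphi_k+2\nu_kx),\qquad|\mathcal M|=1,\qquad|\mathcal N|=L .$$
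Each $f_k$ is centered. With $N=\sqrt m$ and $N_K=4L$,
$$\mathbb E[f(\Theta_0,x)f(\Theta_0,x')]=\mathbb E\hat K_{\Theta_0}(x,x')=\frac1{2m}\sum_{k=1}^m\beta_k^2\cos\big(2\nu_k(x-x')\big).\tag{14}$$
If $L\to\infty$ with $L\le\log m$, then (14) tends uniformly to $1/4$, and all three growth conditions in Section 4.3 hold.

Now keep $L$ fixed and let $x_l=\pi l/L$ for $l=1,\dots,L$. At the pair $(x_l,x_{l'})$, the expression (14) tends to $(1+\beta^2\delta_{ll'})/4$ as $m\to\infty$. By Theorem 3.1, $\max_lf(\Theta_0,x_l)$ converges in distribution to
$$B_L=\tfrac12\Big(Z_0+\beta\max_{1\le l\le L}Z_l\Big),$$
where $Z_0,\dots,Z_L$ are independent standard Gaussians. Since $\max_{l\le L}Z_l/\sqrt{2\log L}\to1$ in probability,
$$p_L:=\mathbb P\big(B_L>(\log L)^{1/8}\big)\longrightarrow1 .$$

For each $L$, choose $m_L$ such that
$$\mathbb P\Big(\max_lf(\Theta_0,x_l)>(\log L)^{1/8}\Big)\ge p_L-\frac1L\qquad\text{for all }m\ge m_L .$$
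Let $L(m)\to\infty$ so slowly that $m\ge m_{L(m)}$ and $L(m)\le\log m$ for all large $m$. Then $\sup_x|f(\Theta_0,x)|\to\infty$ in probability, which excludes convergence in distribution in the supremum norm.
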